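# RIGIDITY OF STRING-AVERAGING PROJECTION SCHEMES FOR INCONSISTENT CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an inconsistent convex feasibility problem, the limit of a projection scheme depends on its strings and weights. We show that this dependence determines the geometry of the problem. Call a problem nondegenerate if some limit cycle of successive projections lies in no hyperplane. Two nondegenerate problems rank the block-of-strings schemes with unique limits in the same order, by final residual or by the energy of the limit cycle, if and only if they are similar on their limit sets. No smoothness, strict convexity or equality of dimensions is assumed. For the string-averaging algorithm alone, if least-squares solutions exist, the final residuals determine the shape of every unique limit cycle that visits all the sets, with a dimension-free Hölder estimate. Among nondegenerate problems in dimension at least two, they determine pairwise disjoint analytic convex bodies entirely, up to an isometry. For arbitrarily nested schemes, we prove rigidity from the energies without nondegeneracy, assuming a compact convex invariant set. Sequential schemes alone do not give rigidity.

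**Keywords:** Projection methods; convex feasibility; string-averaging; product space; inconsistent feasibility problem; rigidity

## 1 INTRODUCTION

This paper is concerned with the information carried by the limits of projection algorithms. Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $V=R^n$, $n\ge1$. The associated **convex feasibility problem** is **inconsistent** if the sets have no common point. The quality of a point is then commonly measured by its **residual**

$$p(x):=\sum_{i=1}^m d(x,C_i)^2, \tag{1}$$

whose minimizers are the **least-squares solutions**.

The **string-averaging** algorithm of Censor, Elfving and Herman [7] averages the end points of several sequences of projections. Censor and Tom [8] proved that it converges in the inconsistent case whenever it has a bounded orbit. They also introduced a **general algorithmic scheme**, made of successive blocks of strings, which contains the block-iterative method [1] with fixed blocks. Besides convergence, they raised the question of characterizing the limit. Fully simultaneous algorithms lead to weighted least-squares solutions, see Combettes [10]. For sequential algorithms with three or more sets, Baillon, Combettes and Cominetti [3] showed that no functional independent of the sets has the limit cycles as its minimizers.

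We consider the limits of all schemes together. For the problems that we mainly study, the closure of the unique limits is the smallest nonempty closed set $Z$ invariant under every block of strings. One cannot expect the limits to reveal the sets outside $Z$. We prove that they reveal everything inside it, even if no limit point is ever observed and we are told only which of two schemes did better.

There are three main results.

1. Suppose that least-squares solutions exist. The final residuals of the string-averaging algorithm determine every unique limit cycle that visits all the sets, up to an isometry, together with the functions $d(\cdot,C_i)$ on its convex hull. The determination is Hölder stable, with constants independent of the dimension (Theorem 5.1). For nondegenerate families of disjoint analytic convex bodies in dimension at least two, and for inconsistent linear equations in general position, the entire sets are determined (Corollary 5.2).

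2. Suppose that each of two problems has a limit cycle that lies in no hyperplane. They rank the general schemes with unique limits in the same order if and only if a similarity carries $Z$ and the sets $C_i\cap Z$ of one problem to those of the other (Theorem 5.3). The ranking may be by final residual or by energy. For string-averaging, the energy is the sum of the squared edge lengths of the product space cycle of [8]. In particular, a complete ranking of strings and weights cannot be transferred between two such problems unless they have the same geometry on their limit sets.

3. If compositions and averages may be nested arbitrarily, the energies determine a minimal compact convex invariant set, and the parts of the sets $C_i$ in it, whenever such a set exists (Theorem 5.4). This covers all finite families of compact convex sets and polyhedra.

Averaging is needed: the data of all sequential schemes fail to determine even three segments in the plane (Example 5.5).

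Earlier work on the inconsistent case is surveyed by Censor and Zaknoon [9]. More recent results concern the gap vectors of a given cycle [2], and the convergence or boundedness of dynamic string-averaging [4, 19]. These works pass from the sets to the behavior of the algorithm. We know of no earlier rigidity theorem in the opposite direction. Our model is marked length spectrum rigidity, proved for negatively curved surfaces by Otal [17] and Croke [11], and for analytic dispersing billiards, under symmetry and genericity assumptions, by De Simoi, Kaloshin and Leguil [12]. From that subject we borrow Livšic's passage from periodic data to a potential [14], and the device of differentiating at the center of a dilation. We also use Moreau's envelope [16] and, as in [8, 18], a product space. Here the factors of the product carry two different problems.

Section 2 collects facts on projections, and Section 3 defines the schemes and their data. Section 4 develops the tools, and Section 5 proves the rigidity theorems.

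## 2 PRELIMINARIES

Let $P_i$ be the projection onto $C_i$, and put $q_i(x):=d(x,C_i)^2$. The next two propositions are standard, see [5, Chapters 3–5 and 12].

**Proposition 2.1** For $x,y,h\in V$ and $c\in C_i$,

$$\langle x-P_ix,\,c-P_ix\rangle\le0, \tag{2}$$

$$\|P_ix-P_iy\|^2+\|(x-P_ix)-(y-P_iy)\|^2\le\|x-y\|^2, \tag{3}$$

$$0\le q_i(x+h)-q_i(x)-2\langle x-P_ix,h\rangle\le\|h\|^2. \tag{4}$$

In particular, $P_i$ is a gradient. Wherever it is differentiable, its derivative is therefore symmetric. The derivative at $x$ annihilates $x-P_ix$, because $P_i$ is constant on the segment $[P_ix,x]$.

**Proposition 2.2** An operator obtained from projections by finitely many compositions and convex combinations is averaged, hence nonexpansive. Its fixed point set is convex. If this set is nonempty, the iterates of the operator converge to a fixed point from every starting point.

**Lemma 2.3** Let nonexpansive operators $T_k$ converge pointwise to a strict contraction with fixed point $\bar x$, and let $r>0$. For large $k$, the fixed point set of $T_k$ is nonempty and lies within distance $r$ of $\bar x$.

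**Proof.** The convergence is uniform on the closed ball of radius $r$ about $\bar x$. For large $k$, therefore, $T_k$ maps this ball into its interior. By Brouwer's theorem it has a fixed point in the ball, and it has none on the sphere. Convexity of the fixed point set excludes fixed points outside. ■

## 3 PROJECTION ALGORITHMS

### 3.1 Strings, Blocks and Schemes

A **string** is a nonempty finite sequence $I=(i_1,\dots,i_L)$ of indices, with repetitions allowed. Its operator is $P_{i_L}\cdots P_{i_1}$. A **block**, or **string-averaging scheme**, is a finite convex combination $\sum_t\omega_tT_t$ of string operators. Terms of weight zero are always omitted. A **general scheme** is a finite composition of blocks [8, Algorithm 3.3]. A **modular scheme** is any finite expression formed from the $P_i$ by compositions and convex combinations, a special case of the procedure of Reich and Zalas [20].

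Each scheme $T$ defines the algorithm $x^{k+1}=T(x^k)$. We regard a scheme as a formula, which can be applied to any problem with $m$ sets. It **converges** in a problem if its operator has a fixed point, and its fixed points are its **limits**. It is **determinate** if it has exactly one limit.

A limit $y_0$ of a string gives a **cycle** $y_j:=P_{i_j}y_{j-1}$, $j=1,\dots,L$, with $y_L=y_0$. Its **gaps** are $g_j:=y_{j-1}-y_j$. For a weight vector $\beta\in R^L$, that is, $\beta_j\ge0$ and $\sum_j\beta_j=1$, we write $y_\beta:=\sum_j\beta_jy_j$. If the string is determinate, with operator $G$, then the blocks

$$U_{\beta,k}:=\sum_{j=1}^L\beta_jP_{i_j}\cdots P_{i_1}G^k \tag{5}$$

converge pointwise, as $k\to\infty$, to the constant map $y_\beta$.

### 3.2 The Final Residual and the Energy

The **final residual** of a determinate scheme $T$ with limit $x^*$ is $\rho(T):=p(x^*)$.

We define functions $e_T$ and $w_T$ recursively. For a projection,

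$$e_{P_i}(x):=\|x-P_ix\|^2,\qquad w_{P_i}(x):=\langle x-P_ix,P_ix\rangle. \tag{6}$$

For a composition,

$$e_{ST}(x):=e_T(x)+e_S(Tx),\qquad w_{ST}(x):=w_T(x)+w_S(Tx). \tag{7}$$

For $T=\sum_t\omega_tT_t$,

$$e_T(x):=\sum_t\omega_t\left(e_{T_t}(x)+\|T_tx-Tx\|^2\right),\qquad w_T(x):=\sum_t\omega_tw_{T_t}(x). \tag{8}$$

The **energy** of a convergent scheme is $E(T):=e_T(x^*)$, where $x^*$ is a limit. For a string it equals $\sum_j\|g_j\|^2$. For a block it is the corresponding sum for the cycle in the product space of [8, Section 5].

**Lemma 3.1** The energy does not depend on the choice of the limit $x^*$, and $E(T)=-2w_T(x^*)$.

**Proof.** If $\|Tx-Ty\|=\|x-y\|$, then $Tx-Ty=x-y$ and $e_T(x)=e_T(y)$. For a projection this follows from (3). It passes to compositions and convex combinations, since every constituent must preserve the distance. This proves the first assertion. The second follows from the identity $\|x\|^2-\|Tx\|^2=e_T(x)+2w_T(x)$, which holds for projections and is preserved by (7) and (8). ■

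## 4 TOOLS FOR THE RIGIDITY ANALYSIS

### 4.1 Spanning Cycles and the Limit Set

**Definition 4.1** A string is **spanning** if it has a cycle that lies in no hyperplane of $V$. A problem is **nondegenerate** if it has a spanning string.

The gaps of such a cycle span $V$. By (3), every cycle of a consistent problem is a single point, so nondegenerate problems are inconsistent.

**Proposition 4.2** A problem is nondegenerate in each of the following cases:

(i) one of the sets is bounded, and no hyperplane meets all the sets;

(ii) it is an inconsistent system of $m>n$ hyperplanes or half-spaces, any $n$ of whose normals are linearly independent.

**Proof.** The string $(1,\dots,m)$ has a bounded orbit. This is clear in case (i), and in case (ii) it follows from the boundedness of successive projections onto polyhedra [6, Theorem 2.5]. Hence it has a cycle, by the extension [8, Theorem 4.4] of the theorem of Gubin, Polyak and Raik [13]. The cycle meets every set, which settles (i). In case (ii), the gaps are multiples of the respective normals, sum to zero, and do not all vanish. More than $n$ of them must be nonzero, so they span $V$. ■

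**Lemma 4.3** Let $G$ be the operator of a spanning string, and let $o=y_0$ be the initial point of a cycle that lies in no hyperplane. There are $r>0$ and $\kappa<1$ such that $G$ is $\kappa$-Lipschitz on the closed ball of radius $r$ about $o$. Consequently,

$$\|Gx-o\|\le\|x-o\|-(1-\kappa)\min\{\|x-o\|,r\},\qquad x\in V. \tag{9}$$

The string is determinate, and the Lipschitz constant of $G^k$ on any bounded set decays geometrically.

**Proof.** If the first assertion fails, there are $x^k\ne u^k$, both tending to $o$, such that $\|Gx^k-Gu^k\|/\|x^k-u^k\|\to1$. Let $x_j^k,u_j^k$ be their images after $j$ projections, and put

$$h_j^k:=\frac{x_j^k-u_j^k}{\|x^k-u^k\|}.$$

We may assume that $h_0^k$ tends to a unit vector $v$. By (3), $h_j^k\to v$ for every $j$. By (2),

$$\langle x_{j-1}^k-x_j^k,h_j^k\rangle\ge0\ge\langle u_{j-1}^k-u_j^k,h_j^k\rangle.$$

Thus $\langle g_j,v\rangle=0$ for every $j$, a contradiction.

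For $x$ outside the ball, (9) follows by comparing $x$ with the point of $[o,x]$ at distance $r$ from $o$. By (9), some iterate of $G$ maps any given bounded set into the ball, which is invariant. The remaining assertions follow. ■

The **limit set** $Z$ of a nondegenerate problem is the closure of the set of limits of its determinate general schemes.

**Proposition 4.4** Let $G$ and $o$ be as in Lemma 4.3. For every general scheme $S$, the schemes $SG^k$ and $G^kS$ are determinate for large $k$, and their limits tend to $So$ and $o$, respectively. Moreover,

$$Z=\operatorname{cl}\{So\mid S\text{ is a general scheme}\}, \tag{10}$$

and $Z$ is the smallest nonempty closed set invariant under every block.

**Proof.** The two sequences of operators converge to the constant maps $So$ and $o$, and their Lipschitz constants on bounded sets tend to zero. Lemma 2.3 gives the first assertion, and hence the inclusion $\supseteq$ in (10). By Proposition 2.2, every nonempty closed invariant set contains the limit of every determinate general scheme, and so contains $Z$. The right side of (10) is such a set. ■

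From now on we compare two problems, $C_1,\dots,C_m$ in $V=R^n$ and $C_1',\dots,C_m'$ in $V'=R^{n'}$. Primes refer to the second problem.

**Lemma 4.5** If both problems are nondegenerate, some string containing every index is spanning for both.

**Proof.** Consider the first problem, with $G$ as in Lemma 4.3 and the origin at $o$. For $c\in C_i$, inequality (2) gives

$$\|x\|^2\ge\|P_ix\|^2+2\langle c,x-P_ix\rangle+\|x-P_ix\|^2\ge\|P_ix\|^2-\|c\|^2.$$

Thus any string operators $H_k$ of length $O(k)$ map the unit ball into balls of radius $O(\sqrt k)$. By (9), $G^kH_k\to0$ uniformly on the unit ball. For large $k$, the operator $G^{k+1}H_k$ therefore has a fixed point in that ball. The final part of its cycle tends to the cycle of $G$, so its string is spanning.

Now let $I$ and $I'$ be spanning for the respective problems. Concatenate $k+1$ copies of $I'$, the string $(1,\dots,m)$, and $k+1$ copies of $I$. The preceding argument applies to this string in the first problem, and to a cyclic shift of it in the second. A cyclic shift only renumbers the cycles. ■

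### 4.2 The Product Space Setup

Let $\mathbf V:=V\times V'$, with the usual scalar product, and write its points as $\mathbf x=(x,x')$. The projection onto $C_i\times C_i'$ is $\mathbf P_i=P_i\times P_i'$, and a scheme $T$ acts on $\mathbf V$ as $\mathbf T=T\times T'$. Define

$$J(x,x'):=(x,-x'),\qquad \mathbf w_T(\mathbf x):=w_T(x)-w_T'(x'). \tag{11}$$

The functions $\mathbf w_T$ obey the rules for $w_T$ in (7) and (8), and

$$\mathbf w_{P_i}(\mathbf x)=\langle\mathbf x-\mathbf P_i\mathbf x,\,J\mathbf P_i\mathbf x\rangle. \tag{12}$$

We call a convex set $\Delta\subseteq\mathbf V$ **full** if both coordinate maps send its affine hull onto the respective factors. If $f$ and $f'$ are locally Lipschitz maps on $V$ and $V'$, then, for almost every $(x,x')$ in the affine hull of a full set, $f$ is differentiable at $x$ and $f'$ is differentiable at $x'$. This follows from Rademacher's and Fubini's theorems. It will let us differentiate in every direction of $\mathbf V$, even when $\Delta$ has smaller dimension.

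**Lemma 4.6** Let $N\subseteq Y$ be subspaces of $\mathbf V$, with $N$ full, and let $c>0$. If

$$c^2\langle v,h\rangle=\langle v',h'\rangle\quad\text{for all }(v,v')\in N,\ (h,h')\in Y,$$

then $Y$ is the graph of $cU$, where $U$ is a linear isometry of $V$ onto $V'$.

**Proof.** On $N$ we have $\|v'\|=c\|v\|$, so $N$ is the graph of such a map $cU$. For $(h,h')\in Y$, the hypothesis becomes $c\langle v,h\rangle=\langle Uv,h'\rangle$ for all $v\in V$. Hence $h'=cUh$. ■

The next lemma is the main step in recovering distances from energies.

**Lemma 4.7** Let $\mathbf Z\subseteq\mathbf V$ be invariant under every $\mathbf P_i$. Let $Y:=\operatorname{span}(\mathbf Z-\mathbf Z)$, and let $\Pi$ be the orthogonal projection onto $Y$. Let $\Delta\subseteq\mathbf Z$ be a full convex set such that, for each $\mathbf u\in\Delta$, the vectors $\mathbf h$ with $[\mathbf u,\mathbf u+\mathbf h]\subseteq\mathbf Z$ span $Y$. Suppose that, for some $\mathbf a\in\mathbf V$,

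$$\langle\mathbf x-\mathbf P_i\mathbf x,\,J\mathbf P_i\mathbf x+\mathbf a\rangle=0\quad\text{for all }\mathbf x\in\mathbf Z\text{ and all }i. \tag{13}$$

Then the affine map $W(\mathbf x):=\Pi(J\mathbf x+\mathbf a)$ satisfies

$$\|W(\mathbf u)\|^2=\|W(\mathbf P_i\mathbf u)\|^2+\|\Pi J(\mathbf u-\mathbf P_i\mathbf u)\|^2\quad\text{for all }\mathbf u\in\Delta\text{ and all }i. \tag{14}$$

**Proof.** By fullness and continuity, it suffices to consider a point $\mathbf u$ at which $\mathbf P_i$ has a derivative $A$. Put $\mathbf y:=\mathbf P_i\mathbf u$ and $\mathbf g:=\mathbf u-\mathbf y$. The operator $A$ is symmetric and annihilates $\mathbf g$. Being block diagonal, it commutes with $J$. Differentiating $\mathbf P_i$ along the segments in the hypothesis gives $AY\subseteq Y$. By symmetry, $A$ also commutes with $\Pi$.

Differentiating (13) along the same segments gives

$$\langle\mathbf h-A\mathbf h,\,J\mathbf y+\mathbf a\rangle+\langle\mathbf g,JA\mathbf h\rangle=0,\qquad\mathbf h\in Y.$$

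The second term equals $\langle JA\mathbf g,\mathbf h\rangle=0$. Therefore $AW(\mathbf y)=W(\mathbf y)$. On the other hand, $A\Pi J\mathbf g=\Pi JA\mathbf g=0$. Since $A$ is symmetric, $W(\mathbf y)$ and $\Pi J\mathbf g$ are orthogonal. Their sum is $W(\mathbf u)$. ■

## 5 RIGIDITY IN THE INCONSISTENT CASE

### 5.1 The String-Averaging Algorithm

Our first theorem uses single blocks only and does not require nondegeneracy.

**Theorem 5.1** Suppose that the two problems have least-squares solutions $\bar x$ and $\bar x'$. Let a string of length $L$ contain every index and be determinate in both problems, with cycles $(y_j)$ and $(y_j')$. Let $R>0$ bound the diameters of $\{\bar x,y_1,\dots,y_L\}$ and $\{\bar x',y_1',\dots,y_L'\}$, and let $0\le\theta\le1$. Suppose that every string-averaging scheme that converges in both problems has limits $x,x'$ with

$$|p(x)-p'(x')|\le\theta^6R^2. \tag{15}$$

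Then, for all $i$ and all weight vectors $\beta,\gamma\in R^L$,

$$\left|d(y_\beta,C_i)^2-d(y_\beta',C_i')^2\right|\le40\,\theta^2R^2, \tag{16}$$

$$\left|\,\|y_\beta-y_\gamma\|^2-\|y_\beta'-y_\gamma'\|^2\right|\le41\,L\theta R^2. \tag{17}$$

**Proof.** We may assume that $\theta>0$, since the case $\theta=0$ follows by taking a limit. Fix $i$ and $\beta$. For $t\ge0$ and $\mu\in\{0,1\}$, let

$$\Phi(t,\mu):=\min_x\left\{\|x-y_\beta\|^2+tp(x)+\mu q_i(x)\right\},$$

and denote the minimizer by $x(t,\mu)$. It is the fixed point of the strict contraction

$$x\mapsto\frac{y_\beta+t\sum_lP_lx+\mu P_ix}{1+mt+\mu}.$$

Replacing $y_\beta$ by $U_{\beta,k}x$ from (5) gives a sequence of string-averaging schemes, with the same formulas in both problems. By Lemma 2.3 and (15),

$$|p(x(t,\mu))-p'(x'(t,\mu))|\le\theta^6R^2. \tag{18}$$

For $s<t$, comparison of the minimizers gives

$$(t-s)\,p(x(t,\mu))\le\Phi(t,\mu)-\Phi(s,\mu)\le(t-s)\,p(x(s,\mu)).$$

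Hence $\Phi(t,\mu)-\Phi(0,\mu)=\int_0^tp(x(s,\mu))\,ds$. Since $\Phi(0,0)=0$ and $\Phi(0,1)=\frac12q_i(y_\beta)$, we obtain

$$\tfrac12q_i(y_\beta)+\int_0^t\big(p(x(s,1))-p(x(s,0))\big)\,ds=\Phi(t,1)-\Phi(t,0). \tag{19}$$

The right side lies between $q_i(x(t,1))$ and $q_i(x(t,0))$. We show that it is close to $q_i(\bar x)$.

For any $x$, put $d_l:=d(x,C_l)$ and $\bar d_l:=d(\bar x,C_l)$. Convexity of the distance functions along $[\bar x,x]$ and minimality of $p(\bar x)$ give $\sum_l\bar d_l(d_l-\bar d_l)\ge0$. Therefore

$$\sum_l(d_l-\bar d_l)^2\le p(x)-p(\bar x).$$

The cycle meets $C_i$, so $\bar d_i\le R$. Comparing $x=x(t,\mu)$ with $\bar x$ in the definition of $\Phi$ gives $p(x)-p(\bar x)\le2R^2/t$. Take $t=2\theta^{-4}$. Then $|d_i-\bar d_i|\le\theta^2R$, and the right side of (19) differs from $q_i(\bar x)$ by at most $3\theta^2R^2$.

Put $D_i(\mathbf x):=q_i(x)-q_i'(x')$, and subtract the identities (19) of the two problems. By (18), the integrals differ by at most $4\theta^2R^2$. Thus

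$$\left|\tfrac12D_i(\mathbf y_\beta)-D_i(\bar x,\bar x')\right|\le10\,\theta^2R^2.$$

This holds for every $\beta$, and $D_i(\mathbf y_j)=0$ when $i_j=i$. Inequality (16) follows.

Next put $\mathbf g_j:=\mathbf y_{j-1}-\mathbf y_j$ and $\mathbf h:=\mathbf y_\beta-\mathbf y_{j-1}$. By (4),

$$\left|D_{i_j}(\mathbf y_{j-1}+\theta\mathbf h)-D_{i_j}(\mathbf y_{j-1})-2\theta\langle J\mathbf g_j,\mathbf h\rangle\right|\le\theta^2R^2.$$

Together with (16), this gives $|\langle J\mathbf g_j,\mathbf h\rangle|\le\frac{81}2\theta R^2$. Using the same bound for $\gamma$, we get

$$|\langle J\mathbf g_j,\mathbf y_\beta-\mathbf y_\gamma\rangle|\le81\,\theta R^2.$$

The vector $\mathbf y_\beta-\mathbf y_\gamma$ is a convex combination of differences of cycle points. Each such difference is, up to sign, a sum of at most $L/2$ gaps. This proves (17). ■

**Corollary 5.2** Suppose that every string-averaging scheme that converges in both problems has limits with equal residuals. Assume one of the following:

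(i) $n,n'\ge2$, and both problems are nondegenerate and consist of pairwise disjoint compact convex bodies with real-analytic boundaries;

(ii) both problems consist of hyperplanes and satisfy Proposition 4.2(ii).

Then there is an isometry $\varphi$ of $V$ onto $V'$ with $\varphi(C_i)=C_i'$ for every $i$.

**Proof.** Least-squares solutions exist in both cases. Apply Theorem 5.1, with $\theta=0$, to the string of Lemma 4.5. The correspondence $y_\beta\mapsto y_\beta'$ is an isometry between two polytopes with nonempty interiors, so it extends to an isometry of the spaces. Identify the spaces by this map. By (16) and (4), $P_i=P_i'$ in the interior of the polytope. In case (ii) these maps are affine, so they agree everywhere.

In case (i), the polytope meets a set disjoint from $C_i$. Its interior therefore contains a nonempty open set $O$ disjoint from $C_i$. Continuity of the unit normal shows that $P_i(O)$ is relatively open in $\partial C_i$. It also lies in $\partial C_i'$. Two connected compact real-analytic hypersurfaces that share an open piece coincide. ■

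### 5.2 The General Algorithmic Scheme

With several blocks we recover the whole limit set, and comparisons between schemes can replace numerical values. A **similarity** of ratio $c>0$ is a bijection that multiplies all distances by $c$.

**Theorem 5.3** Let both problems be nondegenerate, with limit sets $Z$ and $Z'$. Let $\mathcal D$ be the set of general schemes that are determinate in both. The following are equivalent.

(i) There are no $S,T\in\mathcal D$ with $\rho(S)<\rho(T)$ and $\rho'(S)>\rho'(T)$.

(ii) There are no $S,T\in\mathcal D$ with $E(S)<E(T)$ and $E'(S)>E'(T)$.

(iii) There is a similarity $\varphi:V\to V'$ such that $\varphi(Z)=Z'$ and $\varphi(C_i\cap Z)=C_i'\cap Z'$ for every $i$.

In this case $n=n'$, and $\varphi$ carries the limit of each scheme in $\mathcal D$ to its limit in the second problem. If $c$ is the ratio of $\varphi$, then $\rho'=c^2\rho$ and $E'=c^2E$ on $\mathcal D$.

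**Proof.** Assume (iii). For $x\in Z$, the point $P_ix$ lies in $Z$ and is the unique nearest point of $C_i\cap Z$. Hence $\varphi P_i=P_i'\varphi$ on $Z$. Since $\varphi$ is affine, it carries every step of a general scheme started in $Z$ to the corresponding step in $Z'$. This proves the final assertions, and with them (i) and (ii).

For the converses, let $G$ be the operator of a common spanning string. Let $\mathbf o$ be its fixed point in $\mathbf V$, and let $\Delta$ be the convex hull of its cycle $\mathbf y_1,\dots,\mathbf y_L$. Then $\Delta$ is full. Put

$$\mathbf Z:=\operatorname{cl}\{\mathbf S\mathbf o\mid S\text{ is a general scheme}\},\qquad\mathbf Z_0:=\bigcup_i\mathbf P_i(\mathbf Z),$$

and define $Y$ and $\Pi$ as in Lemma 4.7. It suffices to show that $Y$ is the graph of a linear similarity. Then $\mathbf Z$ lies in the graph of a similarity $\varphi$, and (10) gives $\varphi(Z)=Z'$. The invariance of $\mathbf Z$ gives $\varphi P_i=P_i'\varphi$ on $Z$, and (iii) follows.

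If $\mathbf z\in\mathbf P_i(\mathbf Z)$ and $0\le s\le1$, then

$$\big((1-s)\mathbf U_{\beta,k}+s\mathbf P_i\big)\mathbf z\longrightarrow(1-s)\mathbf y_\beta+s\mathbf z. \tag{20}$$

The operators on the left are blocks. Thus $\mathbf Z$ contains every segment joining $\Delta$ to $\mathbf Z_0$. Each $\mathbf S\mathbf o$ is a convex combination of points of $\mathbf Z_0$. Hence, at every point of $\Delta$, the directions of these segments span $Y$.

*Proof that (i) implies (iii).* Define

$$\sigma(\mathbf x):=p(x)+p'(x'),\qquad\delta(\mathbf x):=p(x)-p'(x'),\qquad\mathbf r(\mathbf x):=\sum_i(\mathbf x-\mathbf P_i\mathbf x).$$

Then $\nabla\sigma=2\mathbf r$ and $\nabla\delta=2J\mathbf r$. The subspace $N:=\operatorname{span}\mathbf r(\Delta)$ is contained in $Y$.

We first show that $N$ is full. Let $v\in V$ be orthogonal to $\nabla p$ throughout the convex hull of $y_1,\dots,y_L$. For an interior point $x$ and small $s$, put

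$$b_i:=\big(x+sv-P_i(x+sv)\big)-(x-P_ix).$$

Then $\sum_i\langle b_i,sv\rangle=0$, while (3) gives $\langle b_i,sv\rangle\ge\|b_i\|^2$. Hence every $b_i$ vanishes. Thus $q_i(x+sv)$ is constant for small $s$, and $\langle x-P_ix,v\rangle=0$. By continuity, $v$ is orthogonal to every gap, so $v=0$. The same argument applies in $V'$.

By (i) and Proposition 4.4, the increments of $p$ and $p'$ between two points of $\mathbf Z$ never have opposite signs. Therefore $|\delta(\mathbf x)-\delta(\mathbf z)|\le|\sigma(\mathbf x)-\sigma(\mathbf z)|$ on $\mathbf Z$. It follows that

$$\delta=\psi\circ\sigma\quad\text{on }\mathbf Z \tag{21}$$

for some $1$-Lipschitz function $\psi$ on the real line.

Let $\Delta_1:=\{\mathbf u\in\Delta\mid\mathbf r(\mathbf u)\ne0\}$. The function $\sigma$ is not constant on any nonempty relatively open subset of $\Delta_1$. Otherwise (21) would make both $p$ and $p'$ constant there, and fullness would force $\mathbf r=0$. Since $\psi$ is differentiable almost everywhere, the points $\mathbf u$ for which $\psi$ is differentiable at $\sigma(\mathbf u)$ are dense in $\Delta_1$. At such a point, differentiating (21) along the segments (20) gives

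$$\Pi J\,\mathbf r(\mathbf u)=\tau(\mathbf u)\,\mathbf r(\mathbf u), \tag{22}$$

where $\tau(\mathbf u)\in[-1,1]$ is the derivative of $\psi$ at $\sigma(\mathbf u)$. By continuity, (22) holds throughout $\Delta_1$ with a continuous function $\tau$. The values of $\tau$ are eigenvalues of the fixed operator $\Pi J$. There are finitely many of these, so $\tau$ is constant on every segment in $\Delta_1$.

Suppose that a segment with end points $\mathbf u_1,\mathbf u_2\in\Delta_1$ leaves $\Delta_1$. It then meets the set of minimizers of the convex function $\sigma$ in a closed subsegment. Put $s_0:=\min\sigma$. Integrating (22) along the two remaining pieces gives

$$\psi(s)-\psi(s_0)=\tau(\mathbf u_l)(s-s_0),\qquad s_0\le s\le\sigma(\mathbf u_l),\quad l=1,2.$$

Both intervals have positive length, so $\tau(\mathbf u_1)=\tau(\mathbf u_2)$. Thus $\tau$ is constant on $\Delta_1$, and

$$(1-\tau)\langle v,h\rangle=(1+\tau)\langle v',h'\rangle\quad\text{for all }(v,v')\in N,\ (h,h')\in Y.$$

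Fullness of $N\subseteq Y$ excludes $\tau=\pm1$. Lemma 4.6 now applies.

*Proof that (ii) implies (iii).* The numbers $E(G)$ and $E'(G)$ are positive. For $S\in\mathcal D$ we have $S^k\in\mathcal D$ and $E(S^k)=kE(S)$, and likewise for $E'$. If a rational number $l/k$ lay strictly between $E(S)/E(G)$ and $E'(S)/E'(G)$, then $S^k$ and $G^l$ would violate (ii). Hence $E'$ is a positive multiple of $E$ on $\mathcal D$. After rescaling the second problem, we may assume that $E=E'$ there. By Lemma 3.1, $\mathbf w_S$ then vanishes at the fixed point of every $S\in\mathcal D$.

Define

$$F(\mathbf x):=-\sum_{k=0}^\infty\mathbf w_G(\mathbf G^k\mathbf x).$$

Since $w_G(o)=w_G'(o')$, we have $F(x,x')=f(x)-f'(x')$, where

$$f(x):=\sum_{k=0}^\infty\big(w_G(o)-w_G(G^kx)\big)$$

and $f'$ is defined in the same way. By Lemma 4.3, these series converge uniformly on bounded sets, and $f,f'$ are locally Lipschitz.

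Let $S$ be any general scheme. For large $k$, the scheme $G^kS$ belongs to $\mathcal D$, and its fixed point $\mathbf z_k$ tends to $\mathbf o$. Passing to the limit in

$$0=\mathbf w_S(\mathbf z_k)+\sum_{j<k}\mathbf w_G(\mathbf G^j\mathbf S\mathbf z_k)$$

gives $\mathbf w_S(\mathbf o)=F(\mathbf S\mathbf o)$. By (7) and continuity,

$$\mathbf w_S(\mathbf x)=F(\mathbf S\mathbf x)-F(\mathbf x),\qquad\mathbf x\in\mathbf Z. \tag{23}$$

Applying this to a block and to each of its strings, and using (8), we get

$$F\Big(\sum_t\omega_t\mathbf T_t\mathbf x\Big)=\sum_t\omega_tF(\mathbf T_t\mathbf x),\qquad\mathbf x\in\mathbf Z. \tag{24}$$

For the blocks in (20), this shows in the limit that $F$ is affine on every segment joining $\Delta$ to $\mathbf Z_0$.

Since $\Delta$ is full, $F$ is differentiable at some $\mathbf u\in\Delta$. Put $\mathbf a:=\nabla F(\mathbf u)$. Then

$$F(\mathbf x)=F(\mathbf u)+\langle\mathbf a,\mathbf x-\mathbf u\rangle$$

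on $\mathbf Z_0$. By (24) this holds at every point $\mathbf S\mathbf o$, and hence on $\mathbf Z$. Now (12) and (23), with $S=P_i$, give (13).

Apply Lemma 4.7 and sum (14) around the cycle of $G$. We obtain $\Pi J\mathbf g_j=0$ for every gap $\mathbf g_j$. The gaps span a full subspace of $Y$, so Lemma 4.6 applies with $c=1$. ■

The restriction to $Z$ in (iii) cannot be removed in general. Replacing $C_i$ by any closed convex subset that contains $C_i\cap Z$ leaves the projections on $Z$ unchanged.

### 5.3 Modular Schemes and Degenerate Problems

A **core** of a problem is a minimal nonempty compact convex set invariant under every $P_i$. By Zorn's lemma, every nonempty compact convex invariant set contains a core. By Brouwer's theorem, every modular scheme has a limit in each core.

Cores exist whenever each $C_i$ is compact or polyhedral. To see this, consider the projections onto the affine hulls of the faces of the polyhedra. Every sequence generated by them is bounded, by Meshulam's theorem [15]. The orbit of $0$ under all their finite products is then bounded, since otherwise nonexpansiveness would let us concatenate products into an unbounded sequence. The closed convex hull of this orbit is invariant under these affine maps. It is also invariant under the projections onto the polyhedra, each of which agrees at any given point with one of these maps [6, Corollary 2.3]. A sufficiently large closed neighborhood of the hull contains the compact sets and is invariant under every $P_i$.

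**Theorem 5.4** Let $K$ and $K'$ be cores of the two problems. Then $E(T)=E'(T)$ for every modular scheme $T$ if and only if there is an isometry $\varphi$ of $K$ onto $K'$ with $\varphi(C_i\cap K)=C_i'\cap K'$ for every $i$.

**Proof.** Such an isometry is affine and intertwines the projections, so it preserves the energies.

Conversely, suppose that the energies agree. We may replace $C_i$ by $C_i\cap K$ and $V$ by the affine hull of $K$, and do the same in the second problem. Choose a core $\mathbf K\subseteq K\times K'$ of the product problem. By minimality, its coordinate images are $K$ and $K'$, so it is full. Take $\mathbf o$ in its relative interior, and put

$$\Omega:=\{(\mathbf T\mathbf o,\mathbf w_T(\mathbf o))\mid T\text{ is a modular scheme}\}.$$

This set is convex by (8). Its image $O$ in $\mathbf V$ is convex and invariant, hence dense in $\mathbf K$. Thus $\mathbf o$ belongs to the relative interior of $O$. By Lemma 3.1, the only point of $\Omega$ above $\mathbf o$ is $(\mathbf o,0)$.

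For each $\mathbf x\in O$ we can write $\mathbf o=\alpha\mathbf x+(1-\alpha)\mathbf z$, with $\mathbf z\in O$ and $0<\alpha<1$. Two points of $\Omega$ above $\mathbf x$ would therefore give two points above $\mathbf o$. Hence $\Omega$ is the graph of a function $F$ on $O$, and $F$ is affine because its graph is convex. By (7), $\mathbf w_{P_i}(\mathbf x)=F(\mathbf P_i\mathbf x)-F(\mathbf x)$ on $O$. By (12) and continuity, (13) holds on $\mathbf K$.

Apply Lemma 4.7 with $\mathbf Z=\Delta=\mathbf K$. By (14), the minimizers of $\|W\|$ on $\mathbf K$ form a nonempty compact convex invariant set, which must be $\mathbf K$. An affine map of constant Euclidean norm on a convex set is constant, so $\Pi JY=\{0\}$. By Lemma 4.6, with $N=Y$ and $c=1$, the set $\mathbf K$ is the graph of an isometry of $K$ onto $K'$. The invariance of $\mathbf K$ shows that this isometry intertwines the projections, and the result follows. ■

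The following example shows that sequential schemes do not suffice for either kind of data.

**Example 5.5** Let $a_1,a_2,a_3$ be the vertices of an equilateral triangle in $R^2$. For small $\varepsilon>0$ and $\{i,j,k\}=\{1,2,3\}$, put

$$v_{ij}:=a_i+\varepsilon(a_j-a_k),\qquad C_i:=[v_{ij},v_{ik}].$$

No line meets all three segments, so the problem is nondegenerate. For $x\in C_j$ we have $\langle x-v_{ij},v_{ik}-v_{ij}\rangle<0$, and hence $P_ix=v_{ij}$. These properties persist under small changes of the six points. Modulo isometries, the nearby labeled configurations form a manifold of dimension $12-3=9$.

A string is determinate exactly when it contains two different indices, and its limit is then one of the six points. The final residuals of all such strings are therefore determined by six continuous functions of the configuration.

After consecutive repetitions are removed, each such cycle is a closed walk in the connected directed graph with arcs $v_{jl}\to v_{ij}$, where $i\ne j$ and $l\ne j$. This graph has six vertices and twelve arcs, so its cycle space has dimension seven. The energy is linear in the numbers of times the arcs are traversed. The energies of all strings are therefore determined by seven continuous functions of the configuration.

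There is no continuous injection from an open subset of $R^9$ into $R^6$ or $R^7$. For either kind of data, there are thus two noncongruent labeled configurations on which all determinate strings give the same values. These two problems cannot satisfy Theorem 5.3(iii). Indeed, the similarity would have ratio one, and it would carry each $v_{ij}$, the limit of the string $(j,i)$, to $v_{ij}'$.

We do not know whether nondegeneracy can be dropped when only general schemes are used, or whether the energies of single blocks suffice for the conclusion of Corollary 5.2(i).

## References

[1] R. Aharoni and Y. Censor (1989). Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. *Linear Algebra and its Applications*, **120**, 165–175.

[2] S. Alwadani, H.H. Bauschke, J.P. Revalski and X. Wang (2020). The difference vectors for convex sets and a resolution of the geometry conjecture. arXiv:2012.04784.

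[3] J.-B. Baillon, P.L. Combettes and R. Cominetti (2012). There is no variational characterization of the cycles in the method of periodic projections. *Journal of Functional Analysis*, **262**, 400–408.

[4] K. Barshad and Y. Censor (2025). General perturbation resilient dynamic string-averaging for inconsistent problems with superiorization. arXiv:2507.00717.

[5] H.H. Bauschke and P.L. Combettes (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition. Springer, Cham, Switzerland.

[6] H.H. Bauschke and T.T. Tung (2025). On a result by Meshulam. arXiv:2506.22553.

[7] Y. Censor, T. Elfving and G.T. Herman (2001). Averaging strings of sequential iterations for convex feasibility problems. In: *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*. D. Butnariu, Y. Censor and S. Reich (Editors), Elsevier, Amsterdam, The Netherlands, 101–114.

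[8] Y. Censor and E. Tom (2003). Convergence of string-averaging projection schemes for inconsistent convex feasibility problems. *Optimization Methods and Software*, **18**, 543–554.

[9] Y. Censor and M. Zaknoon (2018). Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review. arXiv:1802.07529.

[10] P.L. Combettes (1994). Inconsistent signal feasibility problems: Least-squares solutions in a product space. *IEEE Transactions on Signal Processing*, **42**, 2955–2966.

[11] C.B. Croke (1990). Rigidity for surfaces of non-positive curvature. *Commentarii Mathematici Helvetici*, **65**, 150–169.

[12] J. De Simoi, V. Kaloshin and M. Leguil (2023). Marked length spectral determination of analytic chaotic billiards with axial symmetries. *Inventiones Mathematicae*, **233**, 829–901.

[13] L.G. Gubin, B.T. Polyak and E.V. Raik (1967). The method of projections for finding the common point of convex sets. *USSR Computational Mathematics and Mathematical Physics*, **7**, 1–24.

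[14] A.N. Livšic (1971). Homology properties of Y-systems. *Mathematical Notes*, **10**, 758–763.

[15] R. Meshulam (1996). On products of projections. *Discrete Mathematics*, **154**, 307–310.

[16] J.-J. Moreau (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, **93**, 273–299.

[17] J.-P. Otal (1990). Le spectre marqué des longueurs des surfaces à courbure négative. *Annals of Mathematics*, **131**, 151–162.

[18] G. Pierra (1984). Decomposition through formalization in a product space. *Mathematical Programming*, **28**, 96–115.

[19] D. Reem and Y. Censor (2026). On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797.

[20] S. Reich and R. Zalas (2016). A modular string averaging procedure for solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert space. *Numerical Algorithms*, **72**, 297–323.
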